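\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{parskip,amsmath,amssymb,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}^d}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\mb}{\mathbf{m}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eop}{\hfill$\square$}

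\begin{document}

\title{Learning mean-field control in a single run:\\ sharp regret rates in continuous time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether a social planner can learn an unknown mean-field control problem while steering one population over one finite horizon, without a simulator or a reset. The weak martingale characterization of Wei and Yu \cite{WY} requires infinitely many test policies, applied from every initial law. We show that enough tests can be carried out during the first instants of a single run, and we determine their unavoidable cost. Consider $N$ fully actuated agents whose drift and reward are unknown, smooth, nonparametric and polynomial of degree $p$ in the population law. The minimax regret per agent is of order $N^{-1/(2p+3)}$. For $p\geq1$ it is of order $N^{-1/(2p+1)}$ when the optimum is nondegenerate. For pairwise interactions the two rates are $N^{-1/5}$ and $N^{-1/3}$. The upper and lower bounds match up to constants in every dimension, and no concavity is assumed. Beyond polynomial interactions, vanishing regret can be guaranteed over a Denjoy--Carleman class if and only if the class is quasi-analytic.
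\end{abstract}

\section{Introduction}

In a mean-field control (MFC) problem, a social planner directs many interacting agents so as to maximize their average reward. The planner seldom knows how the agents affect one another, so this has to be learnt. For an economy or an epidemic, the learning must take place in the very population that is being controlled, and that population cannot be restarted.

Reinforcement learning for MFC has mostly been developed under more generous access to data. The discrete time Q-learning methods of \cite{GGWX,CLT} sample population transitions repeatedly, and the guarantees of \cite{PKB,HYH} improve with the number of episodes. In continuous time, Wei and Yu \cite{WY} extended the q-learning of \cite{JZ} to MFC. They showed that the optimal policy is the Gibbs measure of an \emph{essential} q-function, and they characterized this function by a weak martingale condition. That condition involves every initial law and every \emph{test policy} near the target policy. Even their online algorithm runs several copies of the population over many episodes. Further episodic methods appear in \cite{FGLPS,WYY,RWYZ,BHYZ}, and convergence of policy iteration for a known two-state model is proved in \cite{WWY}.

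Learning without resets has been studied for mean-field games as the horizon tends to infinity \cite{KC,ZKBB}. Estimation from one run of an uncontrolled particle system is a classical subject \cite{Ka,DH}. Control of an unknown finite-dimensional system in one finite run is considered in \cite{FGRW,OCIT}. To our knowledge, it was not known whether a nonparametric McKean--Vlasov population can be controlled almost optimally in its first and only run.

Our first contribution is a positive answer with sharp rates. The table gives the order of the minimax regret per agent.

\begin{center}
\begin{tabular}{lcc}
\toprule
Dependence on the population law & Nondegenerate optimum & General case\\
\midrule
Pairwise interaction & $N^{-1/3}$ & $N^{-1/5}$\\
Polynomial of degree $p\geq1$ & $N^{-1/(2p+1)}$ & $N^{-1/(2p+3)}$\\
\bottomrule
\end{tabular}
\end{center}

The exponents come from the inertia of the population. In a time $\tau$ its law moves by $O(\tau)$. An interaction of degree $p$ may then change the drift by only $O(\tau^p)$, and $N$ agents carry information of order $N\tau^{2p+1}$ about it. Until this quantity reaches one, the planner loses reward at a constant rate. If two distinct collective behaviours are almost equally good, the planner must also decide between them. This requires precision $\tau$ by time $\tau$, and leads to $N\tau^{2p+3}\approx1$. The result has no analogue with a fixed time step, because the first decision then precedes all observed transitions.

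Our second contribution identifies the limit of single-run learning. Over a Denjoy--Carleman class of interactions, vanishing regret can be guaranteed exactly when the class is quasi-analytic. Thus analytic interactions can be learnt in one run, although not at any polynomial rate, whereas general smooth interactions cannot.

The main difficulty lies in the upper bounds. A signal of size $\tau^p$ has to be separated from much larger terms, which depend on infinitely many unknown parameters. Moreover, the planner does not know how the actions move the population. We start from the observation in \cite{WY} that, apart from entropy, the continuous time q-function is linear in the test policy. Switching between test policies therefore produces an expansion in iterated integrals, from which the unwanted terms can be removed by a fixed linear filter. We prove that the resulting coefficients determine the model with Lipschitz stability in a weak norm. A schedule of increasingly long and gentle tests then gives the faster rate.

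Several tools are borrowed. The expansion is the Chen--Fliess series \cite{Fl}, and our switching rule is a finite-order universal input in the spirit of \cite{Su,WS}. The quadratic loss of certainty equivalence and its use in phased exploration are familiar from \cite{MTR,STZ}. Our nondegeneracy condition is related to the stable solutions of \cite{BC}. The lower bounds use Le Cam's two-point method. Unlike the temporal difference algorithms of \cite{WY}, ours estimate the coefficients first and then compute the q-function. The guarantees concern regret and not computing time.

Section \ref{sec:form} formulates the problem and states the results. Section \ref{sec:q} expresses regret through the essential q-function. Section \ref{sec:id} identifies the model from test policies. Section \ref{sec:alg} gives the algorithms and the upper bounds. Section \ref{sec:ex} proves the lower bounds through two examples, and Section \ref{sec:con} concludes.

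\section{Problem Formulation}\label{sec:form}

\subsection{Exploratory Mean-field Formulation}

Let $\T=(\R/2\pi\mathbb Z)^d$ carry normalized Lebesgue measure, let $\Pc$ be the set of probability measures on $\T$, and let $\Ac$ be a finite action set. We write $\la\varphi,\nu\ra$ for the integral of $\varphi$ against a measure $\nu$ on $\T$ or on $\T\times\Ac$. Measures are identified with their densities when these exist.

For a function $F$ on $\Pc$, let $\delta F(\mu)(y)$ be its linear functional derivative, normalized to have zero Lebesgue mean in $y$. Its iterates are denoted by $\delta^nF(\mu)(y_1,\dots,y_n)$. The function $F$ may also depend on $(x,a)$. We let $\|F\|_k$ be the largest supremum norm among the partial derivatives in $(x,y_1,\dots,y_n)$, of order at most $k$, of the functions $\delta^nF$, $0\leq n\leq k$. All these derivatives are required to be continuous.

The planner knows the horizon $T>0$, the temperature $\gamma>0$, an initial law $\mu_0$ with smooth positive density, and a terminal reward $g:\Pc\to\R$ with $\|g\|_k<\infty$ for all $k$. The drift $b$ and the running reward $r$ form the unknown \emph{model}
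\[
f=(b,r):\T\times\Pc\times\Ac\to\R^{d}\times\R .
\]
Fix any sequence of positive numbers $(M_k)_{k\geq0}$, and let $\Mc$ be the set of models with the following properties.

\begin{Assumption}\label{ass}
\begin{itemize}
\item[(i)] $\|f\|_k\leq M_k$ for every $k$.
\item[(ii)] The agents are fully actuated at $\mu_0$. That is, with $\tilde b(x,a):=b(x,\mu_0,a)-|\Ac|^{-1}\sum_{a'}b(x,\mu_0,a')$,
\[
\Sigma(x):=\sum_a\tilde b(x,a)\tilde b(x,a)^{\top}\geq M_0^{-1}I_d,\qquad x\in\T .
\]
\end{itemize}
\end{Assumption}

The models of degree at most $p$ form the class $\Mc_p:=\{f\in\Mc:\delta^{p+1}f=0\}$. In particular, $\Mc_1$ consists of the classical McKean--Vlasov coefficients $f(x,\mu,a)=\int\phi(x,y,a)\mu(dy)$ with an unknown smooth kernel $\phi$.

A \emph{policy} is a Borel family $h_t(\cdot|x)$ of probability vectors on $\Ac$. Its flow $\mu=\mu^{f,h}$ is the mild solution, started from $\mu_0$, of
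\begin{equation}\label{FP}
\partial_t\mu_t=\Delta\mu_t-\operatorname{div}\Big(\mu_t\sum_a b(\cdot,\mu_t,a)h_t(a|\cdot)\Big).
\end{equation}
Writing $\mu_th_t$ for the joint law of state and action, we set
\[
J_f(h):=g(\mu_T)+\int_0^T\big\la r(\cdot,\mu_t,\cdot)-\gamma\log h_t,\ \mu_th_t\big\ra dt,\qquad J_f^*:=\sup_hJ_f(h).
\]
The flow is deterministic, so allowing $h$ to depend on $\mu_t$ would not change $J_f^*$.

\begin{Definition}\label{def:reg}
For $\kappa>0$, a model $f$ is $\kappa$-\emph{nondegenerate} if it has an optimal policy $\pi$ such that
\[
J_f^*-J_f(h)\geq\kappa\int_0^T\big\la \KL(h_t\|\pi_t),\mu^{f,h}_t\big\ra dt\qquad\text{for every policy }h.
\]
We denote by $\Mc_{p,\kappa}$ the set of such models in $\Mc_p$.
\end{Definition}

Remark \ref{rem:reg} gives sufficient conditions. One of them is the existence of a smooth optimal value function and essential q-function as in \cite{WY}.

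\subsection{Single-run Formulation}

There are $N$ agents, with independent initial states of law $\mu_0$. Their empirical law is $\mu_t^N=\frac1N\sum_i\delta_{X_t^i}$. At time $t$ the planner assigns a probability vector $h_t^i$ to agent $i$. The planner observes the initial states and the $\R^{d+1}$-valued processes
\begin{equation}\label{obs}
dZ_t^{i,a}=f(X_t^i,\mu_t^N,a)h_t^i(a)\,dt+\sqrt{2h_t^i(a)}\,dW_t^{i,a},\qquad Z^{i,a}_0=0,
\end{equation}
where the $W^{i,a}$ are independent Brownian motions. The displacement $X_t^i-X_0^i$ consists of the first $d$ coordinates of $\sum_aZ_t^{i,a}$. Thus $Z^{i,a}$ records the motion and the noisy reward of agent $i$ while it uses action $a$. This is the martingale measure description of continuously randomized actions \cite{EM,BT}.

A \emph{strategy} selects the $h_t^i$ as progressively measurable functions of the observations and of an independent random seed. We require \eqref{obs} to have a weak solution that is unique in law. The average reward, the regret and the minimax regret over a class $\Nc$ are
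\begin{gather*}
V_N:=g(\mu_T^N)+\frac1N\sum_{i,a}\int_0^T\big(r(X_t^i,\mu_t^N,a)-\gamma\log h_t^i(a)\big)h_t^i(a)\,dt,\\
\Reg_N(f):=J_f^*-\E V_N,\qquad
\mathfrak R_N(\Nc):=\inf_{\text{strategies}}\ \sup_{f\in\Nc}\ \Reg_N(f)^+ .
\end{gather*}
All experiments take place within $[0,T]$, and their cost is included in the regret.

\begin{Theorem}[Sharp single-run regret]\label{thm:main}
For all known data as above, there is a constant $C$ independent of $N$ such that
\begin{align}
\mathfrak R_N(\Mc_p)&\leq C N^{-1/(2p+3)},\qquad p\geq0,\label{up1}\\
\mathfrak R_N(\Mc_{p,\kappa})&\leq C N^{-1/(2p+1)},\qquad p\geq1.\label{up2}
\end{align}
Both rates are optimal for every $d,T,\gamma$. More precisely, let $\Ac=\{-1,1\}^d$, let $\mu_0$ be uniform, let the $M_k$ be sufficiently large, and let $\kappa\leq\gamma/2$. For each of \eqref{up1} and \eqref{up2} there is a terminal reward $g$ for which the reverse inequality holds for all large $N$, with a constant $c>0$ in place of $C$. This remains true if the planner knows that $r=0$.
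\end{Theorem}

A planner who knows the model has regret at most $C/N$, by Theorem \ref{thm:regret} below. The rates above are therefore the cost of learning.

Next, let $(\omega_n)_{n\geq0}$ be a positive log-convex sequence and let $L>0$. The \emph{Denjoy--Carleman class} $\Mc\{\omega\}$ consists of all $f\in\Mc$ such that
\[
\big|\partial_s^nf(x,(1-s)\mu_0+s\mu,a)\big|\leq L^{n+1}\omega_n
\qquad\text{for all }n,x,\mu,a\text{ and }s\in[0,1].
\]
It is called \emph{quasi-analytic} if $\sum_n\omega_n/\omega_{n+1}=\infty$. Analytic interactions correspond to $\omega_n=n!$.

\begin{Theorem}[Characterization of single-run learnability]\label{thm:qa}
If $\Mc\{\omega\}$ is quasi-analytic, then $\mathfrak R_N(\Mc\{\omega\})\to0$. In the other direction, let $\Ac=\{-1,1\}^d$ and let $\mu_0$ be uniform. There is a terminal reward $g$ such that, for sufficiently large $L$ and $M_k$:
\begin{itemize}
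\item[(i)] if the class is not quasi-analytic, then $\liminf_N\mathfrak R_N(\Mc\{\omega\})>0$;
\item[(ii)] in every case, $N^\beta\,\mathfrak R_N(\Mc\{\omega\})\to\infty$ for each $\beta>0$.
\end{itemize}
\end{Theorem}

Constants below may depend on the known data and on $(M_k)$, $p$ and $\kappa$. They do not depend on $N$, the model or the strategy. The regret is bounded, so we may assume that $N$ is large.

\section{Essential q-Function and Regret}\label{sec:q}

By \emph{Duhamel's estimate} we mean the following standard argument. One writes an equation in mild form, uses $\|\nabla e^{t\Delta}\varphi\|\leq Ct^{-1/2}\|\varphi\|$ in $L^\infty$, $C^k$ or a Sobolev space, and applies the singular Gronwall lemma \cite[Lemma 7.1.1]{He}. For nonnegative functions on $[0,T]$, that lemma states that
\[
y_t\leq\varphi_t+C\int_0^t\frac{y_s}{\sqrt{t-s}}\,ds
\quad\text{implies}\quad
y_t\leq\varphi_t+C'\int_0^t\frac{\varphi_s}{\sqrt{t-s}}\,ds .
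\]
We use the weak norm $|\nu|_*:=\|\nu\|_{H^{-d-2}}$, summed over $a$ for measures on $\T\times\Ac$. The weak norms of a measure and of its first two derivatives are bounded by a constant times its total variation.

\subsection{The q-function along an Optimal Flow}

Without concavity, the optimal value need not be differentiable in the initial law. An essential q-function can nevertheless be defined along each optimal flow.

\begin{Lemma}\label{lem:opt}
Every $f\in\Mc$ has an optimal policy. Let $\pi$ be one, and let $\mu=\mu^{f,\pi}$. There is a function $u$ such that, with
\[
Q_t(\nu):=b(\cdot,\nu,\cdot)\cdot\nabla u_t+r(\cdot,\nu,\cdot),\qquad q_t:=Q_t(\mu_t),\qquad
\ee_t(y):=\big\la\delta Q_t(\mu_t)(y),\mu_t\pi_t\big\ra,
\]
we have, after modifying $\pi$ on a null set,
\begin{equation}\label{adj}
-\partial_tu=\Delta u+\gamma\log\sum_ae^{q_t(\cdot,a)/\gamma}+\ee_t,\qquad u_T=\delta g(\mu_T),\qquad
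\pi_t(a|x)\propto e^{q_t(x,a)/\gamma}.
\end{equation}
Uniformly over $\Mc$ and $t$, the functions $u_t,\pi_t,\mu_t$ are bounded in every $C^k$, the policy $\pi$ is Lipschitz in time, and $\pi_t,\mu_t\geq c_0>0$.
\end{Lemma}

\textbf{Proof.} By Duhamel's estimate, the densities of all flows are uniformly bounded and equicontinuous on $[0,T]\times\T$. A maximizing sequence therefore has a subsequence whose policies converge weakly-$*$ and whose densities converge uniformly. Equation \eqref{FP} passes to the limit, and the entropy is upper semicontinuous by concavity. The limit policy is optimal.

Given an optimal $\pi$, put $\Gamma_t(h):=\sum_a(q_t-\gamma\log h)h$. Let $u\in C([0,T];C^1)$ be the mild solution of the linear equation
\[
-\partial_tu=\Delta u+\Gamma_t(\pi_t)+\ee_t,\qquad u_T=\delta g(\mu_T).
\]
For a flow $\mb$ of state-action laws with state marginals $\nu$, define
\[
\Lambda(\mb):=g(\nu_T)-g(\mu_T)-\la\delta g(\mu_T),\nu_T-\mu_T\ra
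+\int_0^T\!\big[\la Q_t(\nu_t)-q_t,\mb_t\ra-\la\ee_t,\nu_t-\mu_t\ra\big]dt .
\]
By the definition of $\ee$, both the terminal part and the integrand vanish to second order at $\mb=\mu\pi$. Let $h$ be a policy with flow $\nu$. Differentiating $\la u_t,\nu_t-\mu_t\ra$, which is justified by smoothing in $x$, gives
\begin{equation}\label{dual}
J_f(h)-J_f(\pi)=\int_0^T\la\Gamma_t(h_t)-\Gamma_t(\pi_t),\nu_t\ra dt+\Lambda(\nu h).
\end{equation}
Let $\pi^q\propto e^{q/\gamma}$ be the unique maximizer of $\Gamma$, and take $h=(1-\epsilon)\pi+\epsilon\pi^q$. Then $\|\nu-\mu\|_\infty=O(\epsilon)$ and $\Lambda(\nu h)=O(\epsilon^2)$. Concavity of $\Gamma$ yields
\[
0\geq\epsilon\int_0^T\la\Gamma_t(\pi^q_t)-\Gamma_t(\pi_t),\mu_t\ra dt+O(\epsilon^2).
\]
By Girsanov's theorem, $\mu_t$ is equivalent to Lebesgue measure. Hence $\pi=\pi^q$ almost everywhere, which proves \eqref{adj}.

The source in \eqref{adj} is bounded by $C(1+\|\nabla u_t\|_\infty)$, so Duhamel's estimate bounds $u$ in $C^1$. If $u$ is bounded in $C^\sigma$ with $\sigma\geq1$, the source is bounded in $C^{\sigma-1}$, and heat smoothing bounds $u$ in $C^{\sigma+1/2}$. Iterating gives the spatial bounds for $u$ and $\pi$, and the lower bound for $\pi$. The drift in \eqref{FP} is now smooth, so the bounds for $\mu$ follow from Duhamel's estimate and the maximum principle. The two equations then give Lipschitz continuity in time. \eop

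The function $q$ is the action-dependent part of the essential q-function of \cite{WY}, with $\nabla u_t$ in place of $\partial_\mu J^*(t,\mu_t)$. We call a policy \emph{smooth} if it obeys the bounds stated for $\pi$ in Lemma \ref{lem:opt}. In any model of $\Mc$, the flow of a smooth policy has uniformly smooth and uniformly positive densities.

\subsection{A Regret Identity}

For a strategy and a smooth policy $\pi$, define
\begin{gather*}
\mb_t^N(dx,a):=\frac1N\sum_ih_t^i(a)\delta_{X_t^i}(dx),\qquad
\eta_t:=\frac1N\sum_i|h_t^i-\pi_t(\cdot|X_t^i)|,\\
\Kc:=\frac1N\sum_i\int_0^T\KL\big(h_t^i\,\|\,\pi_t(\cdot|X_t^i)\big)dt .
\end{gather*}
Pinsker's inequality and the bound $\pi\geq c_0$ give
\begin{equation}\label{pinsker}
\tfrac12|h-\pi|^2\leq\KL(h\|\pi)\leq c_0^{-1}|h-\pi|^2,\qquad \int_0^T\eta_t^2dt\leq2\Kc .
\end{equation}
The next two results also hold for the mean-field flow $\nu$ of a policy $h$, with the same proofs. In that case $(\nu,\nu h)$ replaces $(\mu^N,\mb^N)$, averages over $i$ become integrals against $\nu_t$, and all noise terms vanish. We refer to this as the case $N=\infty$.

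\begin{Lemma}\label{lem:flow}
Run a strategy in a model $f'\in\Mc$. Let $f\in\Mc$, let $\pi$ be a smooth policy, possibly random and anticipating, and let $\mu=\mu^{f,\pi}$. Then
\begin{align}
|\mu_t^N-\mu_t|_*&\leq C\Big(\|f-f'\|_0+\int_0^t\eta_s\,ds\Big)+\xi_t,\label{flow1}\\
|\mb_t^N-\mu_t\pi_t|_*&\leq C\big(|\mu_t^N-\mu_t|_*+\eta_t\big),\label{flow2}\\
\sup_{s\leq t}|\mu_s^N-\mu_0|_*&\leq Ct+\xi^*,\label{flow3}
\end{align}
where $\sup_t\E\xi_t^2\leq C/N$ and $\|\xi^*\|_{L^n}\leq C_nN^{-1/2}$ for every finite $n$.
\end{Lemma}

\textbf{Proof.} The measure $\mb^N_t-\mu_t^N\pi_t$ has total variation at most $C\eta_t$, and multiplication by $\pi_t$ is bounded for $|\cdot|_*$. This gives \eqref{flow2}. By It\^o's formula,
\[
d\mu_t^N=\Big[\Delta\mu_t^N-\operatorname{div}\sum_ab'(\cdot,\mu_t^N,a)\mb_t^N(\cdot,a)\Big]dt+dB_t,
\]
where $B$ is an $H^{-d-2}$-valued martingale whose quadratic variation grows at rate at most $C/N$. The bracket is bounded in $|\cdot|_*$. Hence \eqref{flow3} holds with $\xi^*=|\mu_0^N-\mu_0|_*+\sup_t|B_t|_*$, by the Burkholder--Davis--Gundy inequality.

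Now subtract \eqref{FP}. The difference of the fluxes is the sum of a measure of total variation at most $C(\eta_t+\|f-f'\|_0)$ and a term of weak norm at most $C|\mu_t^N-\mu_t|_*$. The remaining part of the mild formula is
\[
e^{t\Delta}(\mu_0^N-\mu_0)+\int_0^te^{(t-s)\Delta}dB_s .
\]
It does not involve $\pi$, and its squared weak norm has mean at most $C/N$. Duhamel's estimate, applied pathwise, proves \eqref{flow1}. \eop

\begin{Theorem}[Regret identity]\label{thm:regret}
Let $f,\pi,\mu,u,Q$ be as in Lemma \ref{lem:opt}. Run a strategy in a model $f'\in\Mc$, and put $Q'_t:=b'\cdot\nabla u_t+r'$. Then
\begin{equation}\label{identity}
V_N-J_f^*=-\gamma\Kc+\Lambda(\mb^N)+\int_0^T\big\la(Q'_t-Q_t)(\mu_t^N),\mb_t^N\big\ra dt+\zeta,
\end{equation}
where $\E\zeta=0$ and $\E\zeta^2\leq C/N$. If $f'=f$, then
\begin{equation}\label{regKL}
\big|\Reg_N(f)-\gamma\E\Kc\big|\leq C\theta\,(\E\Kc+N^{-1}),
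\end{equation}
where $\theta:=\sup_t\|\nabla u_t\|_{C^{2d+4}}+\|r\|_{2d+4}+\sup_\nu\|\delta^2g(\nu)\|_{C^{2d+4}}\leq C$.
\end{Theorem}

\textbf{Proof.} Repeat the computation of \eqref{dual} for $\la u_t,\mu_t^N-\mu_t\ra$, using It\^o's formula and the identity $\Gamma_t(h)-\Gamma_t(\pi_t)=-\gamma\KL(h\|\pi_t)$. This gives \eqref{identity}. The term $\zeta$ is the sum of $\la u_0,\mu_0^N-\mu_0\ra$ and a stochastic integral with quadratic variation at most $C/N$.

The terminal part and the integrand of $\Lambda$ have second derivatives bounded by $C\theta$ with respect to $|\cdot|_*$. Therefore
\[
|\Lambda(\mb^N)|\leq C\theta\Big(|\mu_T^N-\mu_T|_*^2+\int_0^T|\mb_t^N-\mu_t\pi_t|_*^2\,dt\Big).
\]
Lemma \ref{lem:flow} and \eqref{pinsker} now give \eqref{regKL}. \eop

\begin{Remark}\label{rem:reg}
Each of the following conditions implies nondegeneracy.
\begin{itemize}
\item[(i)] The number $\theta$ is small. Then \eqref{regKL} with $N=\infty$ gives $\kappa=\gamma/2$.
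\item[(ii)] The drift does not depend on $\mu$, and $r=r_1(x,a)+r_2(\mu)$ with $r_2$ and $g$ concave. Then $\Lambda\leq0$, so we may take $\kappa=\gamma$.
\item[(iii)] The optimal value function and essential q-function of \cite{WY} exist and are smooth, with Gibbs feedback $\pi^*_t(\cdot|x,\mu)$. For a policy $h$ with flow $\nu$, the chain rule then gives $J_f^*-J_f(h)=\gamma\int_0^T\la\KL(h_t\|\pi_t^*(\nu_t)),\nu_t\ra dt$. By \eqref{flow1} and Gronwall's lemma, this quantity controls $\sup_t|\nu_t-\mu_t|_*^2$. Definition \ref{def:reg} follows from \eqref{pinsker}.
\end{itemize}
\end{Remark}

\begin{Lemma}\label{lem:ce}
Let $f\in\Mc$ be $\kappa$-nondegenerate with optimal policy $\pi$. If $\pi'$ is optimal for $f'\in\Mc$, then $\|\pi-\pi'\|_\infty\leq C\|f-f'\|_{d+2}$.
\end{Lemma}

\textbf{Proof.} Put $\epsilon=\|f-f'\|_{d+2}$. For a smooth policy $h$, let $\nu=\mu^{f,h}$, $\nu'=\mu^{f',h}$ and $K(h)=\int_0^T\la\KL(h_t\|\pi_t),\nu_t\ra dt$. Duhamel's estimate gives $\|\nu-\nu'\|_\infty\leq C\epsilon$.

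Apply \eqref{identity} with $N=\infty$ in each of the two models, and subtract. Since $\nu$ is bounded below, the entropy terms differ by at most $C\epsilon K(h)\leq C\epsilon\sqrt{K(h)}$. Since $\Lambda$ vanishes to second order at $\mu\pi$, Lemma \ref{lem:flow} shows that the $\Lambda$ terms differ by at most $C\epsilon(\epsilon+\sqrt{K(h)})$. Up to an error of the same size, the integral in \eqref{identity} equals $I:=\int_0^T\la(Q_t'-Q_t)(\mu_t),\mu_t\pi_t\ra dt$, which does not depend on $h$. Thus
\[
J_{f'}(h)=J_f(h)+I+O\big(\epsilon^2+\epsilon\sqrt{K(h)}\big).
\]
It follows that
\[
0\leq J_{f'}(\pi')-J_{f'}(\pi)\leq-\kappa K(\pi')+C\epsilon^2+C\epsilon\sqrt{K(\pi')},
\]
so $K(\pi')\leq C\epsilon^2$. By \eqref{flow1}, the two optimal flows stay within $C\epsilon$ of each other in $|\cdot|_*$.

Finally, subtract the two equations \eqref{adj}. Their terminal gradients differ by at most $C\epsilon$, and their sources by at most $C(\epsilon+\|\nabla u_t-\nabla u_t'\|_\infty)$. Duhamel's estimate gives $\|\nabla u-\nabla u'\|_\infty\leq C\epsilon$, and the Gibbs formula completes the proof. \eop

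\section{Identification by Test Policies}\label{sec:id}

Fix an integer $p\geq0$. Models in this section are assumed to be polynomial only where this is stated.

\subsection{Characterization by Response Coefficients}

A \emph{test direction} is a smooth function $\chi:\T\times\Ac\to\R$ with $\sum_a\chi(x,a)=0$. Adding $\chi$ to a policy changes the time derivative of a functional $F(\mu_t)$ by
\[
\Lc_\chi F(\mu):=\int_{\T}\sum_a\chi(x,a)\,b(x,\mu,a)\cdot\nabla\delta F(\mu)(x)\,\mu(dx).
\]
For smooth $\psi:\T\times\Ac\to\R^{d+1}$, let
\[
F_\psi(\mu):=\int_{\T}\sum_a\psi(x,a)\cdot f(x,\mu,a)\,\mu(dx).
\]
An \emph{experiment} of order $n$, $0\leq n\leq p$, is a tuple $(\chi_1,\dots,\chi_n,\psi)$. Its \emph{response coefficient} is
\[
c^f(\mu):=\Lc_{\chi_1}\cdots\Lc_{\chi_n}F_\psi(\mu).
\]
An experiment is \emph{elementary} if each $\chi_l$ has the form $\phi(x)(\mathbf 1_{a=a'}-\mathbf 1_{a=a''})$, and $\psi$ is $\phi(x)\mathbf 1_{a=a'}$ times a coordinate vector. Here each factor $\phi$ is some $\cos(k\cdot x)$ or $\sin(k\cdot x)$ with $k\in\mathbb Z^d$.

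Number the elementary experiments $j=1,2,\dots$ in order of their largest frequency. If $K_j$ is one plus that frequency, then $K_j\leq Cj$ and $j\leq CK_j^{d(p+1)}$. By the product rule, for all sufficiently large $s=s(d,p)$,
\begin{equation}\label{cbound}
\|c_j^f\|_{d+2}\leq Cj^{s-2},\qquad \|c_j^f-c_j^{f'}\|_{d+2}\leq Cj^{s-2}\|f-f'\|_{d+p+2}.
\end{equation}
We fix $s$ large enough for \eqref{cbound} and for \eqref{chat} below, and define
\[
\dd(f,f'):=\sum_{j\geq1}j^{-s}\big|c_j^f(\mu_0)-c_j^{f'}(\mu_0)\big| .
\]

\begin{Theorem}[Stable identification]\label{thm:id}
Let $f,f'\in\Mc$, and write $\dd=\dd(f,f')$ and $D_n:=\delta^n(f-f')(\cdot,\mu_0,\cdot)$.
\begin{itemize}
\item[(i)] There is $k_*=k_*(d,p)$ such that $\|D_n\|_{H^{-k_*}}\leq C\dd$ and $\|D_n\|_{C^k}\leq C_k\dd^{6/7}$ for all $n\leq p$ and all $k$.
\item[(ii)] If $f,f'\in\Mc_p$, then $\|f-f'\|_k\leq C_k\dd^{6/7}$ for all $k$, and $|J_f(h)-J_{f'}(h)|\leq C\dd$ for every smooth policy $h$.
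\end{itemize}
\end{Theorem}

\textbf{Proof.} We have $|c_j^f(\mu_0)-c_j^{f'}(\mu_0)|\leq CK_j^{sd(p+1)}\dd$. By multilinearity and Fourier expansion, there is $k=k(d,p)$ such that every experiment satisfies
\begin{equation}\label{allexp}
|c^f(\mu_0)-c^{f'}(\mu_0)|\leq C\dd\,\|\psi\|_{C^k}\prod_{l=1}^n\|\chi_l\|_{C^k}.
\end{equation}

We next describe the structure of $c^f$. Consider an integral, against several copies of $\mu$, of a product of test functions and spatial derivatives of kernels $\delta^lf$. The operator $\Lc_\chi$ acts on it in two ways. If it differentiates an integrating measure $\mu(dx)$, it applies $\sum_a\chi b\cdot\nabla_x$ to the integrand. If it differentiates the measure argument of a kernel, it gives that kernel a new variable $y$, applies $\sum_a\chi b\cdot\nabla_y$, and integrates against $\mu(dy)$. By induction, $c^f$ is a finite sum of such integrals, and \emph{the spatial arguments of any one kernel are distinct integration variables}.

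For $n\geq1$, a kernel of order $n$ arises only when all $n$ operators differentiate the measure argument of the original factor $f$ in $F_\psi$. Hence
\begin{equation}\label{leading}
c^f(\mu_0)=\sum_a\int\mu_0(x)\psi(x,a)\cdot\delta^nf(x,\mu_0,a)(y_1,\dots,y_n)\prod_{l=1}^n\rho_l(y_l)\,dx\,dy+\mathcal Q,
\end{equation}
where $\rho_l=-\operatorname{div}\big(\mu_0\sum_a\chi_l\,b(\cdot,\mu_0,a)\big)$ and $\mathcal Q$ involves only kernels of order less than $n$. For $n=0$, the formula holds with $\mathcal Q=0$. Every smooth function $\rho_l$ of mean zero can be obtained in this way: by Assumption \ref{ass}(ii), it suffices to take
\[
\chi_l(x,a)=-\mu_0(x)^{-1}\,\tilde b(x,a)^\top\Sigma(x)^{-1}\nabla\Delta^{-1}\rho_l(x).
\]

We prove the weak bound in (i) by induction on $n$. Subtract the formulas \eqref{leading} for $f$ and $f'$, changing one kernel at a time. One term is the displayed integral with $D_n$ in place of $\delta^nf$. Every other term contains a derivative of some $D_l$ with $l<n$. The arguments of this kernel are distinct and $\mu_0$ is smooth, so integration by parts writes the term as a pairing of $D_l$ with a smooth function. By the induction hypothesis, it obeys the bound in \eqref{allexp} with a larger $k$. The term containing $D_n$ therefore obeys that bound too.

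Choose $\mu_0\psi$ and the $\rho_l$ to be trigonometric monomials. The Fourier coefficients of $D_n$ are then bounded by $C\dd$ times a fixed power of the frequency. Those with zero frequency in some $y_l$ vanish by normalization. This proves the weak bound. The $C^k$ bound follows by interpolation with Assumption \ref{ass}(i).

For $f,f'\in\Mc_p$, Taylor's formula is exact:
\[
(f-f')(\cdot,\nu,\cdot)=\sum_{n=0}^p\frac1{n!}\int D_n\,d(\nu-\mu_0)^{\otimes n}.
\]
This gives the first claim in (ii). Now let $\nu,\nu'$ be the flows of a smooth policy $h$ in the two models. Their densities are uniformly smooth, so the same formula gives $\|(f-f')(\cdot,\nu'_t,a)\|_{H^{-k_*}}\leq C\dd$. The fluxes in \eqref{FP} thus differ in $H^{-k_*}$ by at most $C(\dd+\|\nu_t-\nu_t'\|_{H^{-k_*}})$. Duhamel's estimate yields $\sup_t\|\nu_t-\nu'_t\|_{H^{-k_*}}\leq C\dd$. Inserting both bounds in the definition of $J$ proves the second claim. \eop

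\subsection{Measuring the Coefficients without Resets}

A \emph{switching rule} is a piecewise constant map $\sigma:[0,1]\to\{0,1,\dots,p\}$. Put $w_0=1$ and $w_l=\mathbf 1_{\{\sigma=l\}}$ for $1\leq l\leq p$. For a word $I=(i_1,\dots,i_k)$, define
\[
S_I(t):=\int_{0<t_1<\dots<t_k<t}w_{i_1}(t_1)\cdots w_{i_k}(t_k)\,dt_1\cdots dt_k,\qquad S_\emptyset:=1 .
\]

\begin{Lemma}\label{lem:univ}
There are a switching rule and bounded functions $\varphi_0,\dots,\varphi_p$ such that
\[
\int_0^1\varphi_nS_I\,dt=\mathbf 1_{\{I=(1,\dots,n)\}}\qquad\text{for all }n\leq p\text{ and }|I|\leq3p+2 .
\]
For $n=0$, the word $(1,\dots,n)$ is the empty word.
\end{Lemma}

\textbf{Proof.} Let $\mathsf T$ be the tensor algebra on letters $e_0,\dots,e_p$, truncated above degree $3p+2$. We temporarily allow switching rules on intervals of any finite length. The element $S(t)=\sum_IS_I(t)e_I$ is a product of factors $\exp(t'e_0)$ and $\exp(t'(e_0+e_l))$ with $t'\geq0$. The span of all such products is a subalgebra. By differentiation at $t'=0$ it contains every letter, so it equals $\mathsf T$.

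Choose a rule on some interval $[0,t_*]$ for which $U:=\operatorname{span}\{S(t):t\leq t_*\}$ has maximal dimension. No continuation of this rule can enlarge $U$, so $S(t_*)\mathsf T\subset U$. Since $S(t_*)$ is invertible, $U=\mathsf T$. The functions $S_I$ are therefore linearly independent. Rescale time to $[0,1]$, and take the $\varphi_n$ from the $L^2$ dual basis in their span. \eop

We now describe a \emph{test stage}. Its parameters are a length $\tau\leq1$, an amplitude $\alpha\in(0,c_0/2]$, and a smooth time-independent base policy $\bar h$, chosen from the data available when the stage begins.

The elementary experiments $j=1,\dots,N$ are performed consecutively. Experiment $j$ starts at a time $t_j$ and lasts $\ell_j=\tau/(2j^2)$. The policy $\bar h$ is used for the rest of the stage. Suppose that experiment $j$ is $(\chi_1,\dots,\chi_n,\psi)$, and set $\chi_l=0$ for $n<l\leq p$. During this experiment all agents use the test policy
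\[
h_t=\bar h+\alpha\sum_{l=1}^pw_l\Big(\frac{t-t_j}{\ell_j}\Big)\chi_l\ \geq\ \frac{c_0}2,
\]
and the planner records the single number
\[
\hat c_j:=\frac1{N\ell_j(\alpha\ell_j)^n}\sum_{i,a}\int_{t_j}^{t_j+\ell_j}\varphi_n\Big(\frac{t-t_j}{\ell_j}\Big)\frac{\psi(X_t^i,a)}{h_t(a|X_t^i)}\cdot dZ_t^{i,a}.
\]

Let $\Nc\subset\Mc$ be a class containing the true model. At the end of the stage, the planner selects $\hat f\in\Nc$ which minimizes
\begin{equation}\label{fit}
f'\longmapsto\sum_{j\leq N}j^{-s}\big|\hat c_j-c_j^{f'}(\mu^N_{t_j})\big|
\end{equation}
to within $1/N$. The stage returns $\hat f$ and an optimal policy $\hat\pi$ of $\hat f$. To make this choice measurable, fix a countable dense subset of $\Nc$, together with an optimal policy for each of its elements, and take the first acceptable element.

\begin{Theorem}[Accuracy of a test stage]\label{thm:stage}
Suppose that a test stage ends at time $\bar t$, and put
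\[
E:=(\alpha\tau)^{-p}\big(\tau^{3p+3}+(N\tau)^{-1/2}\big).
\]
Then $\|\dd(f,\hat f)\|_{L^2}\leq C(E+\bar t\,)$. If $\Nc\subset\Mc_p$, then $\|\dd(f,\hat f)\|_{L^2}\leq C(E+\bar t^{\,7})$.
\end{Theorem}

\textbf{Proof.} Fix an experiment $j$. Write $\Lc_l=\alpha\Lc_{\chi_l}$ for $l\geq1$, and
\[
\Lc_0F(\mu):=\Big\la\Big(\Delta+\sum_a\bar h(a|\cdot)\,b(\cdot,\mu,a)\cdot\nabla\Big)\delta F(\mu),\ \mu\Big\ra .
\]
For a smooth functional $F$, It\^o's formula shows that $F(\mu_t^N)$ has drift $\sum_{l=0}^pw_l\Lc_lF(\mu_t^N)+O(\|F\|_2/N)$. Its quadratic variation grows at rate at most $C\|F\|_1^2/N$. Apply this to $F_\psi$, then to each $\Lc_lF_\psi$, and so on. For $t\in[0,1]$ we obtain
\begin{equation}\label{fliess}
F_\psi(\mu^N_{t_j+\ell_jt})=\sum_{|I|\leq3p+2}\ell_j^{|I|}S_I(t)\,\Lc_{i_1}\cdots\Lc_{i_{|I|}}F_\psi(\mu^N_{t_j})+\varrho_t .
\end{equation}
Only boundedly many derivatives of the test functions occur. Hence
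\[
\|\varrho_t\|_{L^2}\leq Cj^{C'}\big(\ell_j^{3p+3}+N^{-1/2}\big),\qquad C'=C'(d,p).
\]
By \eqref{obs}, $(\alpha\ell_j)^n\hat c_j$ equals $\int_0^1\varphi_n(t)F_\psi(\mu^N_{t_j+\ell_jt})dt$ plus a stochastic integral of $L^2$ norm at most $C(N\ell_j)^{-1/2}$. By Lemma \ref{lem:univ}, only the word $(1,\dots,n)$ survives when the sum in \eqref{fliess} is integrated against $\varphi_n$. Its contribution is $(\alpha\ell_j)^nc_j^f(\mu^N_{t_j})$. Thus, for $s=s(d,p)$ large enough,
\begin{equation}\label{chat}
\big\|\hat c_j-c_j^f(\mu_{t_j}^N)\big\|_{L^2}\leq Cj^{s-2}E .
\end{equation}

Let $Y$ be the value of \eqref{fit} at the true model, so that $\|Y\|_{L^2}\leq CE$. By the choice of $\hat f$,
\[
\sum_{j\leq N}j^{-s}\big|(c_j^f-c_j^{\hat f})(\mu_{t_j}^N)\big|\leq2Y+N^{-1}.
\]
We use \eqref{cbound} to move each base point to $\mu_0$ and to bound the terms with $j>N$. With $\Xi:=\sup_{t\leq\bar t}|\mu_t^N-\mu_0|_*$, this gives
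\[
\dd(f,\hat f)\leq2Y+CN^{-1}+C\,\Xi\,\|f-\hat f\|_{d+p+2}.
\]
The first claim follows from \eqref{flow3} and $E\geq N^{-1/2}$. For polynomial models, Theorem \ref{thm:id}(ii) bounds the last term by $C\,\Xi\,\dd^{6/7}\leq\frac12\dd+C\,\Xi^7$. The second claim follows in the same way. \eop

\section{Single-run Algorithms}\label{sec:alg}

Both algorithms switch finitely many times between policies that are smooth in $x$ and bounded away from zero. System \eqref{obs} therefore has a unique strong solution under either of them.

\subsection{General Models}

\textbf{Algorithm 1.}
\begin{enumerate}
\item Starting at time $0$, run one test stage with uniform base policy, amplitude $c_0/2$ and length $\tau=N^{-1/(2p+3)}$.
\item Use the returned policy $\hat\pi_t$ on $[\tau,T]$.
\end{enumerate}

\textbf{Proof of \eqref{up1}.} Take $\Nc=\Mc_p$. The choice of $\tau$ gives $E\leq C\tau$, so $\E\,\dd(f,\hat f)\leq C\tau$ by Theorem \ref{thm:stage}. Apply Lemma \ref{lem:flow} with the random policy $\hat\pi$. Since $\eta_t=0$ after time $\tau$, we get
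\begin{equation}\label{commit}
\E|V_N-J_f(\hat\pi)|\leq C(\tau+N^{-1/2}).
\end{equation}
Let $\pi$ be optimal for $f$. Since $\hat\pi$ is optimal for $\hat f$,
\begin{equation}\label{plug}
J_f^*-J_f(\hat\pi)\leq|J_f(\pi)-J_{\hat f}(\pi)|+|J_f(\hat\pi)-J_{\hat f}(\hat\pi)| .
\end{equation}
By Theorem \ref{thm:id}(ii), the right-hand side is at most $C\dd(f,\hat f)$. Hence $\Reg_N(f)\leq C\tau$. \eop

For Theorem \ref{thm:qa} we use the Denjoy--Carleman theorem \cite[Theorems 1.3.5 and 1.3.8]{Ho} in the following form. Consider smooth functions on an interval with $|\phi^{(n)}|\leq K^{n+1}\omega_n$ for some $K$ and all $n$. If $\sum_n\omega_n/\omega_{n+1}=\infty$, such a function is zero as soon as all its derivatives vanish at one point. If the sum is finite, every open interval contains the support of such a function that is nonnegative and not zero.

\textbf{Proof of the first assertion of Theorem \ref{thm:qa}.} For $p\geq1$, let $\epsilon_p$ be the supremum of $|\phi(1)|$ over smooth functions on $[0,1]$ such that
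\[
|\phi^{(n)}|\leq2L^{n+1}\omega_n\quad(n\geq0),\qquad |\phi^{(n)}(0)|\leq1/p\quad(n\leq p).
\]
The Arzel\`a--Ascoli and Denjoy--Carleman theorems imply that $\epsilon_p\to0$.

Fix $p$ and run Algorithm 1 with $\Nc=\Mc\{\omega\}$. By Theorems \ref{thm:stage} and \ref{thm:id}(i), the kernels $\delta^n(f-\hat f)(\cdot,\mu_0,\cdot)$, $n\leq p$, tend to zero in supremum norm. The convergence is in probability and is uniform over the true model. Taking $\phi(s)$ to be a coordinate of $(f-\hat f)(x,(1-s)\mu_0+s\mu,a)$, we find that $\|f-\hat f\|_0\leq C\epsilon_p$ with probability tending to one.

By Lemma \ref{lem:flow} with $N=\infty$, the right-hand side of \eqref{plug} is at most $C\|f-\hat f\|_0$, with $C$ independent of $p$. Together with \eqref{commit}, this gives $\limsup_N\mathfrak R_N(\Mc\{\omega\})\leq C\epsilon_p$. Now let $p\to\infty$. \eop

\subsection{Nondegenerate Models}

By \eqref{pinsker} and \eqref{regKL}, a test of amplitude $\alpha$ around the optimal policy costs only $O(\alpha^2)$ per unit time. The second algorithm therefore centres each stage at the latest estimate, and makes successive stages longer and gentler.

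\textbf{Algorithm 2.} Let $\tau_1=N^{-1/(2p+1)}$, and let $R_*$ be the smallest power of two with $R_*\geq\tau_1^{-2/3}$.
\begin{enumerate}
\item For $R=1,2,4,\dots,R_*$, run consecutive test stages with $\Nc=\Mc_p$, length $\tau_R=R\tau_1$ and amplitude $\alpha_R=\frac{c_0}2R^{-5/8}$. Denote the output by $(\hat f^R,\hat\pi^R)$. The base policy is uniform for $R=1$, and is the time-zero policy $\hat\pi_0^{R/2}$ for $R\geq2$.
\item Use $\hat\pi_t^{R_*}$ for the rest of the horizon.
\end{enumerate}

\textbf{Proof of \eqref{up2}.} Stage $R$ ends before time $2\tau_R\leq4\tau_1^{1/3}$. We estimate the two parts of $E$ in Theorem \ref{thm:stage}. Since $N\tau_1^{2p+1}=1$ and $p\geq1$,
\[
(\alpha_R\tau_R)^{-p}(N\tau_R)^{-1/2}=CR^{-3p/8-1/2}\leq CR^{-7/8}.
\]
Since $R\leq2\tau_1^{-2/3}$,
\[
(\alpha_R\tau_R)^{-p}\tau_R^{3p+3}\leq C\tau_1^{-5p/12+(2p+3)/3}\leq C\tau_1\leq CR^{-7/8}.
\]
Also $\bar t^{\,7}\leq C\tau_1$. Thus $\|\dd(f,\hat f^R)\|_{L^2}\leq CR^{-7/8}$. Let $\pi$ be the optimal policy of $f\in\Mc_{p,\kappa}$. Lemma \ref{lem:ce} and Theorem \ref{thm:id}(ii) give
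\[
\E\|\hat\pi^R-\pi\|_\infty^2\leq C\,\E\,\dd(f,\hat f^R)^{12/7}\leq CR^{-3/2}.
\]
The policy $\pi$ is Lipschitz in time. During stage $R$, the policy in use therefore satisfies
\[
\E\|h_t-\pi_t\|_\infty^2\leq C\big(R^{-3/2}+\alpha_R^2+\tau_R^2\big),
\]
where the case $R=1$ is trivial. By \eqref{pinsker} and \eqref{regKL},
\[
\Reg_N(f)\leq C\sum_{R}R\tau_1\big(R^{-3/2}+R^{-5/4}+R^2\tau_1^2\big)+CR_*^{-3/2}+CN^{-1}.
\]
The first two dyadic sums are $O(\tau_1)$. The third is $O(R_*^3\tau_1^3)=O(\tau_1)$. The last two terms are also $O(\tau_1)$. \eop

\section{Two Examples and the Lower Bounds}\label{sec:ex}

Both examples rely on the following testing lemma.

\begin{Lemma}\label{lem:test}
Let $\pi,\pi'$ be smooth policies with $\pi_0\neq\pi_0'$, and let $\Kc,\Kc'$ be the associated entropies from Section \ref{sec:q}. There are $c,\tau_0>0$ such that, for every strategy, all $f,f'\in\Mc$ and all $\tau\leq\tau_0$,
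\[
\P^f(\Kc\geq c\tau)+\P^{f'}(\Kc'\geq c\tau)\geq\tfrac12e^{-\mathsf I}-CN^{-1},
\qquad
\mathsf I:=\frac N4\,\E^f\!\int_0^\tau\|(f-f')(\cdot,\mu_t^N,\cdot)\|_\infty^2\,dt .
\]
\end{Lemma}

\textbf{Proof.} Let $\Kc_\tau,\Kc_\tau'$ be the entropies accumulated up to time $\tau$. By \eqref{pinsker},
\[
\Kc_\tau+\Kc_\tau'\geq\frac14\int_0^\tau\big\la|\pi_t-\pi_t'|^2,\mu_t^N\big\ra dt .
\]
We have $\la|\pi_0-\pi_0'|^2,\mu_0\ra>0$. By \eqref{flow3} and Chebyshev's inequality, for small $c$ and $\tau_0$ the right-hand side is at least $2c\tau$ outside an event of $\P^{f'}$-probability $C/N$.

By Girsanov's theorem applied to \eqref{obs}, the relative entropy between the two laws of the seed and the observations up to time $\tau$ is at most $\mathsf I$. The Bretagnolle--Huber inequality \cite[Lemma 2.6]{Ts} states that $\P(H)+\P'(H^c)\geq\frac12e^{-\KL(\P\|\P')}$ for every event $H$. Apply it to $H=\{\Kc_\tau\geq c\tau\}$. \eop

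From now on $\Ac=\{-1,1\}^d$, $\mu_0$ is uniform and $r=0$. We use the statistic $z(\mu):=\la\cos x_1,\mu\ra$, which vanishes at $\mu_0$.

\subsection{A Hidden Externality}\label{sec:ex1}

Let $p\geq1$ and $g=\lambda z$, where $\lambda>0$ is small. Consider the two drifts
\[
b^0(x,\mu,a)=a,\qquad b^1(x,\mu,a)=\big(1+\tfrac12z(\mu)^p\big)a .
\]
In the second model, actions become more effective as the population concentrates near $x_1=0$. Both models belong to $\Mc_p$ when the $M_k$ are large.

For $j=0,1$, let $(\pi^j,\mu^j,u^j)$ be given by Lemma \ref{lem:opt}. Put $z_t^j=z(\mu_t^j)$, $\beta_t^j=1+\frac j2(z_t^j)^p$ and $A_t^j=\la a\cdot\nabla u_t^j,\mu_t^j\pi_t^j\ra$. Equation \eqref{adj} becomes
\begin{equation}\label{exadj}
-\partial_tu^j=\Delta u^j+\gamma\sum_{l=1}^d\log\Big(2\cosh\frac{\beta_t^j\partial_lu^j}{\gamma}\Big)+\frac{jp}2(z_t^j)^{p-1}A_t^j\cos x_1,\qquad u_T^j=\lambda\cos x_1 .
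\end{equation}
The bounds of Lemma \ref{lem:opt} are uniform for $\lambda\leq1$. Apart from an additive constant, the source in \eqref{exadj} is therefore $O(\|\nabla u^j_t\|_{C^k}^2)$ in $C^k$, and in particular $O(\|\nabla u^j_t\|_{C^k})$. Duhamel's estimate first gives $\|\nabla u^j_t\|_{C^k}\leq C_k\lambda$, and then
\begin{equation}\label{small}
\nabla u_t^j=\lambda e^{t-T}\nabla\cos x_1+O(\lambda^2),\qquad \mu_t^j=1+O(\lambda).
\end{equation}
The mean of $a_l$ under $\pi^j$ is $\tanh(\beta^j\partial_lu^j/\gamma)$. Testing \eqref{FP} against $\cos x_1$ yields
\[
\dot z_t^j=-z_t^j+\frac{\lambda}{2\gamma}e^{t-T}+O(\lambda^2).
\]
For small $\lambda$, it follows that $z_t^j\asymp\lambda t$ and $A_t^j\asymp\lambda^2$, uniformly in $t$.

We now compare the two initial policies. The source of the equation for $u^1-u^0$ is
\[
n_t\cos x_1+O\big(\lambda\|\nabla u_t^1-\nabla u_t^0\|_\infty+\lambda^{p+2}\big),\qquad n_t\asymp\lambda^{p+1}t^{p-1}.
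\]
Duhamel's estimate gives $\|\nabla u^1-\nabla u^0\|_\infty\leq C\lambda^{p+1}$, and hence
\[
\partial_1(u_0^1-u_0^0)=-\sin x_1\int_0^Te^{-t}n_t\,dt+O(\lambda^{p+2}).
\]
This function is not zero when $\lambda$ is small. Since $\beta_0^0=\beta_0^1=1$, we conclude that $\pi_0^0\neq\pi_0^1$.

\textbf{Proof that \eqref{up2} is sharp.} In both models $\theta=O(\lambda)$. Fix $\lambda$ so small that the conclusions above hold and $C\theta\leq\gamma/2$ in \eqref{regKL}. Both models are then $\gamma/2$-nondegenerate, and every strategy satisfies
\[
\Reg_N(f^j)\geq\frac\gamma2\,\E^{f^j}\Kc^j-CN^{-1},\qquad f^j=(b^j,0).
\]
Take $\tau=N^{-1/(2p+1)}$. By \eqref{flow3}, $\mathsf I\leq CN\tau(\tau+N^{-1/2})^{2p}\leq C$. Lemma \ref{lem:test} gives $\Reg_N(f^0)+\Reg_N(f^1)\geq c\tau$ for large $N$. \eop

\subsection{Two Competing Phases}

Keep $\lambda$ fixed and small. Let $(\pi^+,\mu^+,u^+)$ be the triple $(\pi^0,\mu^0,u^0)$ above, with value $J^0$, and write $z_t=z_t^0$ and $A_t=A_t^0$. Translating $x_1$ by half a period gives an optimal triple $(\pi^-,\mu^-,u^-)$ for the terminal reward $-\lambda z$, with the same value. By \eqref{small}, we have $\pi_0^+\neq\pi_0^-$ and
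\[
G_t:=-\la\sin x_1\,\partial_1u_t^+,\mu_t^+\ra>0 .
\]
Choose a smooth function $\Phi$ with $\Phi(z)\leq|z|$ everywhere and $\Phi(z)=|z|$ for $|z|\geq z_T/2$. Let $g=\lambda\Phi(z(\cdot))$. The planner is now rewarded for concentrating the population at either of two opposite locations.

For a smooth function $\Psi$ and a small real number $\epsilon$, define the model $f^\epsilon=(b^\epsilon,0)$ by
\[
b^\epsilon(x,\mu,a)=a+\epsilon\Psi(z(\mu))\,v(x,a),\qquad v(x,a):=a+\nabla\cos x_1 .
\]
The first-order effect of this perturbation on the two phases is
\[
I^\pm:=\int_0^T\Psi(z(\mu_t^\pm))\,\la v\cdot\nabla u_t^\pm,\mu_t^\pm\pi_t^\pm\ra dt=\int_0^T\Psi(\pm z_t)(A_t\pm G_t)\,dt .
\]
We have $I^+>I^-$ when $\Psi(z)=z^p$ with $p\geq0$. The same holds when $\Psi$ is nonnegative, not zero and supported in $(z_T/2,z_T)$.

\begin{Lemma}\label{lem:phase}
Suppose that $I^+>I^-$. For every strategy and all sufficiently small $\tau>0$,
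\[
\Reg_N(f^\tau)+\Reg_N(f^{-\tau})\geq c\tau e^{-\mathsf I}-C\tau^2-CN^{-1/2},
\qquad
\mathsf I\leq CN\tau^2\int_0^\tau\E^{f^\tau}\Psi(z(\mu_t^N))^2dt .
\]
\end{Lemma}

\textbf{Proof.} Run the strategy in the model $f^\epsilon$, and let $V_N^\pm$ be its average reward with $g$ replaced by $\pm\lambda z$. Then $V_N\leq\max(V_N^+,V_N^-)$.

Apply \eqref{identity} with the unperturbed drift $a$ and the terminal reward $\pm\lambda z$ as reference. For this reference, $\Lambda=0$. By Lemma \ref{lem:flow} and \eqref{pinsker},
\begin{equation}\label{pm}
V_N^\pm=J^0-\gamma\Kc^\pm+\epsilon I^\pm+O\big(|\epsilon|\sqrt{\Kc^\pm}+\epsilon^2\big)+\zeta^\pm,\qquad \E|\zeta^\pm|\leq CN^{-1/2}.
\end{equation}
This expansion holds pathwise, so we may take the maximum over the two signs. Young's inequality gives
\[
\E V_N\leq J^0+\E\max_\pm\Big(\epsilon I^\pm-\frac\gamma2\Kc^\pm\Big)+C\epsilon^2+CN^{-1/2}.
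\]
On the other hand, the flow of $\pi^\pm$ in the model $f^\epsilon$ stays within $C|\epsilon|$ of $\mu^\pm$. For small $\epsilon$, it therefore ends in the region where $g=\pm\lambda z$. The case $N=\infty$ of \eqref{pm} gives $J^*_{f^\epsilon}\geq J^0+\max_\pm\epsilon I^\pm-C\epsilon^2$. Consequently,
\[
\Reg_N(f^{\pm\tau})\geq\E^{f^{\pm\tau}}\min\Big(\frac\gamma2\Kc^\pm,\ \tau(I^+-I^-)\Big)-C\tau^2-CN^{-1/2}.
\]
Add these two inequalities and apply Lemma \ref{lem:test}. \eop

\textbf{Proof that \eqref{up1} is sharp.} Take $\Psi(z)=z^p$ and $\tau=N^{-1/(2p+3)}$. Both models belong to $\Mc_p$ for large $N$. By \eqref{flow3}, $\mathsf I\leq CN\tau^{2p+3}=C$. Since $\tau^2+N^{-1/2}=o(\tau)$, Lemma \ref{lem:phase} gives $\mathfrak R_N(\Mc_p)\geq c\tau$. This completes the proof of Theorem \ref{thm:main}. \eop

\textbf{Proof of Theorem \ref{thm:qa}(i) and (ii).} Suppose that the class is not quasi-analytic. Choose a nonnegative, nonzero function $\Psi$ that is supported in $(z_T/2,z_T)$ and satisfies $|\Psi^{(n)}|\leq K^{n+1}\omega_n$. Then $f^{\pm\tau}\in\Mc\{\omega\}$ for $\tau\leq1$, provided $L$ and the $M_k$ are large enough.

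For small $\tau$, inequality \eqref{flow3} gives $\P(z(\mu_t^N)\geq z_T/2)\leq C/N$ for all $t\leq\tau$. Hence $\mathsf I\leq C$, uniformly in $N$ and in small $\tau$. Fixing $\tau$ small enough in Lemma \ref{lem:phase} proves (i).

For (ii), fix any $p$. The polynomial perturbations in the preceding proof have all norms $\|\cdot\|_k$ bounded by $C_p\tau$, and their measure derivatives above order $p$ vanish. For large $N$, those two models thus belong to $\Mc\{\omega\}$. The terminal reward does not depend on $p$. Therefore $\mathfrak R_N(\Mc\{\omega\})\geq c_pN^{-1/(2p+3)}$ for every $p$ and all large $N$, which proves (ii). \eop

\section{Conclusion}\label{sec:con}

In continuous time, a large population can take the place of repeated episodes. Test policies applied during a vanishing initial period suffice for asymptotically optimal control in a single run. Their cost is set by the degree of the interaction and by the nondegeneracy of the optimum, and its order does not depend on the dimension. Among Denjoy--Carleman classes, quasi-analyticity is the exact condition for such learning to be possible.

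Several questions remain. We have assumed finitely many actions, constant volatility, full actuation and a positive initial density. Controlled volatility, as in the mean-variance example of \cite{WY}, is not covered, nor is common noise. The exact subpolynomial rate for analytic interactions is unknown. Finally, it would be valuable to attain the rates of Theorem \ref{thm:main} with a computationally efficient method that updates the q-function directly.

\end{document}
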